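# Pruning a Pareto Front on the Fly: The Price of Path Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pareto pruning asks for a few alternatives that represent a large Pareto front. Its axiomatic theory assumes that the whole front is available, whereas optimizers often discard alternatives during the search. Discarding early is harmless if the pruning rule is *path independent*. We determine what this axiom costs for $d\ge 2$ objectives under the Manhattan distance. To match the best slate of $k\ge2$ alternatives within any finite factor, in coverage or in uniformity, a deterministic path independent rule must keep at least $d(k-1)$ alternatives. The proof is topological and needs only a weak form of split proofness. For mutually non-dominated inputs, $d(k-1)+1$ alternatives suffice. For a prescribed coverage factor $\alpha\geq 1$, the necessary and sufficient number is $(dk\cdot 2^{d/\alpha^2})^{\Theta(1)}$. The exponential term is not specific to path independence. Every rule that selects $\alpha$-outliers needs $\Omega(2^{cd/\alpha^2})$ bits, for a constant $c>0$, to be evaluated in one pass over a sequence that may contain repetitions. For directed coverage with at least three objectives, no path independent rule of bounded size has a finite guarantee.

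## 1 Introduction

A multiobjective problem typically has far more Pareto optimal solutions than a decision maker can inspect. The *Pareto pruning* problem asks for a small slate that represents them all. Slates are usually judged by quality measures such as coverage and uniformity (Sayın, 2000). Boehmer and Wittmann (2025) brought the methods of social choice to this problem. They compared measures by axioms such as $\varepsilon$-split proofness and outlier consistency, introduced directed coverage, and asked for impossibility results.

Their analysis concerns *post-optimality* pruning, which starts from the complete front. They distinguish it from *intra-optimality* pruning, which happens inside the optimizer. The latter is hard to avoid when the front is too large to store, and most evolutionary optimizers maintain a bounded archive (Li et al., 2023). The slate may then depend on the order in which alternatives were found, or on how the search was divided among machines. Two runs that discover the same alternatives can offer the decision maker different choices.

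Social choice has an axiom that excludes this. A rule is *path independent* (Plott, 1973) if pruning part of the input in advance never changes the outcome. For such a rule, intra-optimality and post-optimality pruning coincide. We ask whether a path independent rule can be representative, and how many alternatives it must keep.

### 1.1 Our Contributions

We determine the least size of such a rule up to one alternative, and its dependence on the approximation factor up to a polynomial. Table 1 gives an overview.

In Section 3, we introduce two weak representation axioms, modeled on split proofness and outlier consistency. Neither refers to a quality measure, so our lower bounds apply to all measures that satisfy them, under any fixed tie-breaking.

In Section 4, we prove our main result. Every deterministic path independent rule that keeps fewer than $d(k-1)$ alternatives can be made to ignore one of $k$ distinct tradeoffs by adding near-duplicates. A rule that keeps $d(k-1)+1$ alternatives avoids this and approximates both coverage and uniformity within $O(d^3)$. Thus path independence multiplies the required size by essentially the number of objectives.

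In Section 5, we prescribe the approximation factor. A constant factor requires exponentially many alternatives in $d$. The same bound holds for the number of bits used by any one-pass algorithm whose output depends only on the set of alternatives seen. In contrast, an order-dependent algorithm achieves factor 8 with $k$ alternatives and one number (Charikar et al., 2004).

| Guarantee relative to the best $k$ alternatives | Lower bound | Upper bound |
|---|---|---|
| Coverage or uniformity, some finite factor | $d(k-1)$ [Th. 3] | $d(k-1)+1$ [Th. 5] |
| Coverage, factor $\alpha\ge1$ | $(dk\,2^{d/\alpha^2})^{\Omega(1)}$ [Th. 9] | $(dk\,2^{d/\alpha^2})^{O(1)}$ [Th. 9] |
| Directed coverage, some finite factor, $d\ge3$ | unbounded [Pr. 7] | none |

*Table 1: Capacity of deterministic path independent rules for $d,k\ge2$ and mutually non-dominated alternatives.*

Appendix A discusses related work and the origin of our tools. All proofs are in Appendices B to D.

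## 2 Preliminaries

Throughout, $d,k\ge2$ are integers, $\alpha\ge1$ is real, and $[n]=\{1,\dots,n\}$. Alternatives are points of $\mathbb R^d$, and $y$ *dominates* $x$ if $y\ge x$ coordinatewise and $y\neq x$. An *instance* is a finite nonempty set of alternatives, none of which dominates another. Every finite nonempty subset of $H=\{x:\sum_i x_i=0\}$ is an instance.

Let $\|x\|=\sum_i|x_i|$ and $\|x\|_+=\sum_i\max(x_i,0)$. The *coverage*, *directed coverage*, and *uniformity* of $S\subseteq A$ are
$$I_C(S,A)=\max_{a\in A}\min_{s\in S}\|a-s\|,\quad I_{DC}(S,A)=\max_{a\in A}\min_{s\in S}\|a-s\|_+,\quad I_U(S)=\min_{x\ne y\in S}\|x-y\|.$$
We write $\mathrm{OPT}_k(A)$ and $\mathrm{OPT}^+_k(A)$ for the least coverage and directed coverage achievable with at most $k$ alternatives. We write $U_k(A)$ for the largest uniformity of a $k$-subset of $A$, and set $U_k(A)=0$ if $|A|<k$.

A *rule* $F$ assigns to every instance $A$ one nonempty subset $F(A)$. We set $F(\emptyset)=\emptyset$. Rules are deterministic unless stated otherwise. A rule has *capacity* $m$ if $|F(A)|\le m$ for all $A$, and it is *filling* if $|F(A)|=\min(m,|A|)$ for all $A$. It is *$(k,\alpha)$-representative* if $I_C(F(A),A)\le\alpha\,\mathrm{OPT}_k(A)$ for all $A$.

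## 3 Pruning on the Fly: Problem and Axioms

### 3.1 Problem Setting

We look for rules that can be applied to batches of alternatives in any order.

**Axiom 1 (Path independence).** $F(A\cup B)=F(F(A)\cup B)$ whenever $A\cup B$ is an instance.

The following facts are classical (Aizerman and Malishevski, 1981).

**Lemma 1.** *A rule is path independent if and only if, for all $B\subseteq A$:*

- *(S) $F(A)\cap B\subseteq F(B)$, and*
- *(O) $F(A)\subseteq B$ implies $F(B)=F(A)$.*

*For filling rules, (S) implies (O). The union of finitely many path independent rules is path independent.*

Property (S) is called *substitutability*. For slates of fixed size, path independence therefore says only that finding new alternatives never turns a rejected alternative into a selected one.

### 3.2 Representation Axioms

Suppose that there are exactly $k$ distinct tradeoffs, each offered by many nearly identical alternatives. A rule with room for $k$ or more alternatives should show all $k$ tradeoffs.

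**Axiom 2 ($k$-split proofness).** For every instance $\{z_1,\dots,z_k\}$ of size $k$, there is an $\varepsilon>0$ with the following property. If $A=A_1\cup\dots\cup A_k$ is an instance in which each $A_j$ is nonempty and lies within distance $\varepsilon$ of $z_j$, then $F(A)$ meets every $A_j$.

The split proofness axiom of Boehmer and Wittmann splits one alternative and prescribes the resulting slate. Axiom 2 allows all alternatives to split, but only forbids losing one of them entirely. Our next axiom is their outlier consistency when $\alpha=1$, and becomes weaker as $\alpha$ grows.

**Axiom 3 ($\alpha$-outlier consistency).** For $|A|\ge2$, call $x\in A$ an *$\alpha$-outlier* if $\min_{a\in A\setminus\{x\}}\|x-a\|>\alpha\operatorname{diam}(A\setminus\{x\})$. Every $\alpha$-outlier of $A$ belongs to $F(A)$.

**Proposition 2.** *A rule is $k$-split proof if, for some $\alpha$, one of the following holds for all instances $A$:*
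$$I_C(F(A),A)\le\alpha\,\mathrm{OPT}_k(A),\qquad I_{DC}(F(A),A)\le\alpha\,\mathrm{OPT}^+_k(A),\qquad U_k(F(A))\ge U_k(A)/\alpha.$$
*The first condition also implies $\alpha$-outlier consistency.*

## 4 Axiomatic Analysis

### 4.1 An Impossibility Theorem

Our main lower bound assumes no symmetry, continuity, or computability.

**Theorem 3.** *Every path independent, $k$-split proof rule has capacity at least $d(k-1)$.*

A path independent rule of capacity $m$ defines a simplicial complex of dimension at most $m-1$. A front can have dimension $d-1$, so $k-1$ points on it, with weights summing to one, have $d(k-1)-1$ degrees of freedom. We show that split proofness forces the complex to have at least this dimension. Taking $m=k$ gives an impossibility result for the usual pruning problem.

**Corollary 4.** *A filling rule of capacity $k$ that is substitutable and $k$-split proof exists if and only if $d=k=2$.*

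### 4.2 A Matching Rule

Theorem 3 is tight up to one alternative. Moreover, one ranking of the alternatives serves all $k$.

**Theorem 5.** *There are filling, path independent rules $G_1,G_2,\dots$, where $G_m$ has capacity $m$ and $G_m(A)\subseteq G_{m+1}(A)$, such that for all $m\ge d(k-1)+1$ and all instances $A$,*
$$I_C(G_m(A),A)\le 1024\,d^3\,\mathrm{OPT}_k(A)\qquad\text{and}\qquad U_k(G_m(A))\ge U_k(A)/(2050\,d^3).$$
*If the objective values are given as finite binary expansions, $G_m$ can be computed in polynomial time, even when $d$ is part of the input.*

The rule uses nested partitions of the objective space in which every small part of a front meets at most $d$ cells. It picks one alternative per occupied cell, going from coarse to fine partitions. Near-duplicates of $k-1$ alternatives then occupy at most $d(k-1)$ places before the $k$-th tradeoff receives one. For $k=2$, the extra place is unnecessary.

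**Proposition 6.** *There is a path independent, $2$-split proof rule of capacity $d$. For $d=2$, it is filling.*

### 4.3 Directed Coverage

Directed coverage behaves differently, because one late alternative can make almost all earlier ones redundant.

**Proposition 7.** *For $d\ge3$ and any $\alpha$, no path independent rule of finite capacity satisfies $I_{DC}(F(A),A)\le\alpha\,\mathrm{OPT}_k^+(A)$ for all $A$.*

## 5 Algorithmic Analysis

### 5.1 Memory of Arbitrary Rules

One might try to improve the factor in Theorem 5 by giving up path independence and storing auxiliary information. Let $X$ be an instance. An *$s$-bit archiver for $F$ on $X$* is a deterministic automaton with at most $2^s$ states. It reads a sequence of elements of $X$, possibly with repetitions. Its final state must determine $F(A)$, where $A$ is the set of elements read. The states themselves may depend on the order.

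**Theorem 8.** *Let $\mu=\frac1{16}\exp\big(\lfloor d/2\rfloor/(5000\alpha^2)\big)$. There is an instance $X$ such that, for every $\alpha$-outlier consistent rule $F$:*

1. *every archiver for $F$ on $X$ uses at least $\mu$ bits, and*
2. *if $F$ is path independent, its capacity is at least $\mu$.*

*If a distribution over rules selects each $\alpha$-outlier with probability at least $1/2$, both conclusions hold for some rule in its support.*

Order independence is the source of this cost. Keeping the first alternative and the alternative farthest from it retains every $1$-outlier. If the output must be a function of the set, the same goal takes exponentially many bits.

### 5.2 Capacity Versus Approximation

Theorems 3 and 8 account for the whole cost of path independence, up to a polynomial.

**Theorem 9.** *Let $m^*$ be the least capacity of a path independent, $(k,\alpha)$-representative rule. Then, with absolute implied constants,*
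$$\log m^*=\Theta\big(\log(dk)+d/\alpha^2\big).$$

In particular, capacity polynomial in $d$ and $k$ permits factor $O(1+\sqrt{d/\log(dk)})$, and this order is optimal. For the upper bound, we compress the objectives to $O(d/\alpha^2+\log k)$ dimensions in several ways and prune in each compression. The resulting rules need not be filling, and we make no claim about their running time.

### 5.3 Approval Objectives

Exponential memory remains necessary when all objectives take values in $\{0,1\}$.

**Proposition 10.** *Theorem 8 holds with $X\subseteq\{0,1\}^d$ and $\mu=\frac18\,2^{\lfloor d/2\rfloor/(4608\alpha^3)}$, even if outlier consistency is required only on subsets of $X$.*

## 6 Discussion

Pruning during the search can be made independent of the course of the search. Some finite guarantee for coverage and uniformity costs a factor of about $d$ in size. A constant coverage guarantee costs a factor exponential in $d$. For directed coverage with three or more objectives, no bounded size suffices.

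Several questions remain. First, for $k\ge3$ we do not know whether the least capacity is $d(k-1)$ or $d(k-1)+1$. Second, our positive results assume that all inputs are mutually non-dominated, as when a Pareto front is enumerated. The lower bounds also cover searches that produce dominated alternatives, but the upper bounds do not. Third, we do not claim that our rules satisfy the monotonicity axioms of Boehmer and Wittmann. Lastly, we leave open the case of directed coverage with two objectives.

## Appendix A: Background

**Archiving.** Li et al. (2023) survey bounded archivers and their convergence and monotonicity properties. The rule in Theorem 5 resembles the multi-level grid archiver of Laumanns and Zenklusen (2011). It can also be viewed as farthest-first traversal (Gonzalez, 1985) in a tree metric.

**Choice functions and dimension.** Path independent rules correspond to convex geometries (Koshevoy, 1999). Lemma 13 is the known contractibility of the free complex of a convex geometry (Edelman and Reiner, 2000), and we include its short proof. That fine partitions of $\mathbb R^{d-1}$ have points where $d$ cells meet is Lebesgue's covering theorem; see Vander Woude et al. (2022) for its role in rounding. Theorem 3 shows that this obstruction applies to all path independent rules, and to $k-1$ clusters simultaneously. Our partitions use diagonally shifted grids as in Chan (1998). Multiscale covers of low multiplicity are standard in dimension theory (Lang and Schlichenmaier, 2005).

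**Streaming.** Indyk (2003) approximates the Euclidean diameter using random directions. Agarwal and Sharathkumar (2015) prove memory lower bounds for insertion-only streams and factors below $\sqrt2$. For larger factors, lower bounds are known when points can be deleted, both in general metrics (Khanna et al., 2025) and in Euclidean space (Padaki et al., 2026; Giliberti and Hajiaghayi, 2026). The last of these is closest to Theorem 8: it also obtains an exponent of order $d/\alpha^2$ by iterating an inequality between distance scales. Our model has no deletions, and our inequality comes from a Myhill–Nerode closure operator. The compression in Theorem 9 combines CountSketch (Charikar et al., 2002) with a theorem of Kashin (1977) and Garnaev and Gluskin (1984).

## Appendix B: Axioms and Closure

**Proof of Lemma 1.** Let $F$ be path independent and $B\subseteq A$. Then $F(A)=F(F(B)\cup(A\setminus B))$, which gives (S). If $F(A)\subseteq B$, then $F(A)=F(F(A)\cup B)=F(B)$, which is (O). Conversely, for arbitrary $A,B$, property (S) gives $F(A\cup B)\subseteq F(A)\cup B$, and (O) then yields Axiom 1.

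For a filling rule with (S), the inclusions $F(A)\subseteq B\subseteq A$ imply $F(A)\subseteq F(B)$ and $|F(B)|\le|F(A)|$. So (O) holds. Finally, (S) and (O) both pass to unions of rules. ∎

**Proof of Proposition 2.** Let $\delta=\min_{i\ne j}\|z_i-z_j\|_+$, which is positive since no $z_j$ dominates another. Choose $\varepsilon$ with $2\alpha\varepsilon<\delta-2\varepsilon$. Picking one alternative from each $A_j$ gives coverage and directed coverage at most $2\varepsilon$, and uniformity at least $\delta-2\varepsilon$. A set $S$ that misses some $A_j$ has coverage and directed coverage at least $\delta-2\varepsilon$, and $U_k(S)\le2\varepsilon$. It therefore violates all three conditions.

If $x$ is an $\alpha$-outlier, then $\mathrm{OPT}_k(A)\le\operatorname{diam}(A\setminus\{x\})$. Every subset avoiding $x$ has coverage greater than $\alpha$ times this diameter. ∎

All our lower bounds use the following construction. Fix a rule $F$ and an instance $X$. For $A,A'\subseteq X$, write $A\sim A'$ if $F(A\cup B)=F(A'\cup B)$ for all $B\subseteq X$. Define
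$$\operatorname{cl}(A)=\{x\in X: A\cup\{x\}\sim A\}.$$
Call $A$ *closed* if $\operatorname{cl}(A)=A$.

**Lemma 11.**

1. *The map $\operatorname{cl}$ is monotone, $\operatorname{cl}(A)$ is a closed superset of $A$, and equivalent sets have the same closure.*
2. *If $x\notin A$ and $x\in F(A\cup\{x\})$, then $x\notin\operatorname{cl}(A)$.*
3. *If $F$ is path independent, then $F(A)\sim A$.*

*Proof.* The relation $A\sim A'$ implies $A\cup B\sim A'\cup B$. Hence $\operatorname{cl}$ is monotone and constant on equivalence classes. Adding the elements of $\operatorname{cl}(A)$ to $A$ one at a time shows $\operatorname{cl}(A)\sim A$, so $\operatorname{cl}(A)$ is closed. For the second part, note that $F(A\cup\{x\})\ne F(A)$. The third part is Axiom 1. ∎

Call $T\subseteq X$ *independent* if $x\notin\operatorname{cl}(T\setminus\{x\})$ for all $x\in T$.

**Lemma 12.** *If $T$ is independent, every archiver for $F$ on $X$ uses at least $|T|$ bits. If $F$ is also path independent, then $F(T)=T$.*

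*Proof.* Suppose that $T_1,T_2\subseteq T$ are equivalent and $x\in T_1\setminus T_2$. Adding $T\setminus\{x\}$ to both gives $T\sim T\setminus\{x\}$, a contradiction. So the $2^{|T|}$ subsets of $T$ are pairwise inequivalent, and reading them must lead to different states. The second claim follows from $F(T)\sim T$. ∎

## Appendix C: Axiomatic Analysis

### C.1 The Lower Bound

We use three standard facts about finite simplicial complexes (see Björner, 1995, for the first two).

- **Nerve theorem, special case.** A union of finitely many subcomplexes is contractible if every nonempty subfamily has a nonempty, contractible intersection.
- **Carrier lemma.** Suppose that each nonempty face $\sigma$ of a complex $\mathcal T$ is assigned a contractible subcomplex $\Delta_\sigma$ of $\Delta$, monotonically under inclusion. Then some continuous map $|\mathcal T|\to|\Delta|$ sends each $|\sigma|$ into $|\Delta_\sigma|$.
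- **Brouwer's theorem, equivalent form.** A continuous self-map of a simplex that sends every facet into itself is surjective.

Let $F$ be path independent. If $C$ is closed and $Y\subseteq F(C)$, then
$$C\setminus Y\text{ is closed.}\tag{1}$$
Indeed, $\operatorname{cl}(C\setminus Y)\subseteq C$. By (S), each $y\in Y$ belongs to $F((C\setminus Y)\cup\{y\})$, so it lies outside this closure.

Call $T\subseteq X$ *free* if it is closed and $F(T)=T$. By (1) and (S), subsets of free sets are free. The free sets thus form a simplicial complex $\Delta$. Let $\Delta[C]$ be the subcomplex of free subsets of $C$.

**Lemma 13.** *If $C$ is closed and nonempty, then $\Delta[C]$ is contractible.*

*Proof.* We use induction on $|C|$. If $F(C)=C$, then $\Delta[C]$ is a simplex. Assume that $F(C)\ne C$. A closed subset of $C$ containing $F(C)$ contains $\operatorname{cl}(F(C))=C$, so it is not free. Hence
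$$\Delta[C]=\bigcup_{y\in F(C)}\Delta[C\setminus\{y\}].$$
The intersections of these subcomplexes are the complexes $\Delta[C\setminus Y]$ with $\emptyset\neq Y\subseteq F(C)$. Each $C\setminus Y$ is nonempty, smaller than $C$, and closed by (1). Induction and the nerve theorem finish the proof. ∎

**Proof of Theorem 3.** Let $q=k-1$. Choose pairwise disjoint $(d-1)$-dimensional simplices $Q_1,\dots,Q_q\subseteq H$, where $Q_j$ has vertices $v_{j,1},\dots,v_{j,d}$. Let $O_{j,i}$ be the facet of $Q_j$ opposite $v_{j,i}$. Let $R_{j,i}$ consist of the points of $Q_j$ whose barycentric coordinate at $v_{j,i}$ is at least $1/d$. The sets $R_{j,1},\dots,R_{j,d}$ cover $Q_j$, and $R_{j,i}\cap O_{j,i}=\emptyset$.

*A uniform $\varepsilon$.* Consider all tuples $(z_1,\dots,z_q,y)\in Q_1\times\dots\times Q_q\times H$ such that $z_j\in O_{j,i}$ and $y\in R_{j,i}$ for some pair $(j,i)$. They form a compact set. Each such tuple $Z$ consists of $k$ distinct points of $H$, so Axiom 2 provides a value $\varepsilon_Z$. The value $\varepsilon_Z/2$ works for all tuples whose entries are within $\varepsilon_Z/2$ of those of $Z$. By compactness, a single $\varepsilon>0$ works for all tuples.

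*The instance.* Triangulate each $Q_j$ by simplices of diameter at most $\varepsilon$. Let $X$ be the set of all their vertices, and define $\operatorname{cl}$ and $\Delta$ with respect to $X$. Give each $x\in X$ a label $\ell(x)=v_{j,i}$ such that $x\in R_{j,i}$.

Let $\mathcal T$ be the join of the $q$ triangulations. Its faces are the sets $\sigma=\sigma_1\cup\dots\cup\sigma_q$, where $\sigma_j$ is a possibly empty face of the triangulation of $Q_j$. The complex $\mathcal T$ triangulates the abstract join $\Sigma=Q_1*\dots*Q_q$, which is a simplex with the $dq$ vertices $v_{j,i}$. The facet of $\Sigma$ opposite $v_{j,i}$ is triangulated by the faces $\sigma$ with $\sigma_j\subseteq O_{j,i}$.

*The boundary condition.* We claim that
$$\sigma_j\subseteq O_{j,i}\quad\Longrightarrow\quad\text{no element of }\operatorname{cl}(\sigma)\text{ has label }v_{j,i}.\tag{2}$$
Since $\operatorname{cl}$ is monotone, we may add a vertex to each empty part of $\sigma$, taking it from $O_{j,i}$ for the $j$-th part. Let $y$ have label $v_{j,i}$. Then $y\in R_{j,i}$ and $y\notin\sigma$. By the choice of $\varepsilon$, Axiom 2 applies to the $k$ sets $\sigma_1,\dots,\sigma_q,\{y\}$. It gives $y\in F(\sigma\cup\{y\})$, and Lemma 11 proves (2).

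*A large free set.* By Lemma 13 and the carrier lemma, there is a continuous map $g:\Sigma\to|\Delta|$ that sends each $|\sigma|$ into $|\Delta[\operatorname{cl}(\sigma)]|$. The labeling extends linearly on faces to a map $\ell:|\Delta|\to\Sigma$. By (2), $\ell\circ g$ sends each facet of $\Sigma$ into itself, so it is surjective. An interior point of $\Sigma$ can only be the image of a point in a face $T$ of $\Delta$ that carries all $dq$ labels. As $T$ is free, $|F(T)|=|T|\ge d(k-1)$. ∎

### C.2 Rules from Hierarchies

A *hierarchy* is a sequence of partitions $(\mathcal P_t)_{t\in\mathbb Z}$ in which $\mathcal P_t$ refines $\mathcal P_{t+1}$. The parts of $\mathcal P_t$ are the *level-$t$ cells*.

Fix a hierarchy on $\mathbb R^d$. An alternative $x\in A$ *leads at level $t$* if it is the lexicographically largest element of $A$ in its level-$t$ cell. A leader also leads at all lower levels. Rank $y$ before $x$ if there is a level at which $y$ leads and $x$ does not. If they lead at the same levels, rank the lexicographically larger one first. Let $G_m(A)$ consist of the first $\min(m,|A|)$ alternatives.

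**Lemma 14.** *The rule $G_m$ is path independent. For every $t$, the set $G_m(A)$ contains all level-$t$ leaders or consists of $m$ level-$t$ leaders.*

*Proof.* The second claim holds because the level-$t$ leaders form a prefix of the ranking. For the first, it suffices to prove (S). Let $x\in B\subseteq A$. We show that $x$ has at least as many predecessors in $A$ as in $B$.

The hierarchy induces a finite chain of partitions of $A$. Add the partition into singletons at the bottom and $\{A\}$ at the top, and renumber the levels. This changes neither ranking. Let $t$ be the highest level at which $x$ leads in $B$. If $t$ is the top level, then $x$ has no predecessor in $B$. Assume otherwise.

Suppose that $x$ does not lead at level $t$ in $A$. Then all level-$t$ leaders of $A$ precede it. These are at least as many as the level-$t$ leaders of $B$, which include all predecessors of $x$ in $B$.

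Otherwise, $t$ is the highest level at which $x$ leads in both sets. In either set, an occupied level-$(t+1)$ cell $P$ contains exactly $\max(1,n_P)$ predecessors of $x$. Here, $n_P$ counts the level-$t$ cells in $P$ containing an alternative lexicographically larger than $x$. Passing from $B$ to $A$ keeps occupied cells occupied and does not decrease any $n_P$. ∎

The next lemma turns a rounding map at one scale into a hierarchy.

**Lemma 15.** *Let $(V,|\cdot|)$ be a finite-dimensional normed space, $b\ge2$, and $\delta>0$. Let $\phi:V\to V$ satisfy $|\phi(x)-x|\le1$, and suppose that it takes at most $\Lambda$ values on every set of diameter at most $\delta+4/b$. Then $V$ has a hierarchy such that, for every $t$:*

1. *level-$t$ cells have diameter at most $4b^t$, and*
2. *every set of diameter at most $\delta b^t$ meets at most $\Lambda$ level-$t$ cells.*

*Proof.* Let $\phi_t(x)=b^t\phi(b^{-t}x)$. For each $x$, we choose a sequence $(x^{(t)})_{t\in\mathbb Z}$ with
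$$x^{(t)}=\phi_t(x^{(t-1)})\qquad\text{and}\qquad|x^{(t)}-x|\le2b^t.$$
To see that one exists, let $Y_t=\{y\in\phi_t(V):|y-x|\le2b^t\}$. This set contains $\phi_t(x)$. It is finite because it lies in the image of a bounded set. Moreover, $\phi_t(Y_{t-1})\subseteq Y_t$, since $2b^{t-1}+b^t\le2b^t$. Kőnig's lemma provides the terms with $t\le0$, and the others follow by iteration.

Let the level-$t$ cells be the fibers of $x\mapsto x^{(t)}$. They are nested and have diameter at most $4b^t$. If $x$ ranges over a set of diameter at most $\delta b^t$, then $x^{(t-1)}$ ranges over a set of diameter at most $(\delta+4/b)b^t$. Hence $x^{(t)}$ takes at most $\Lambda$ values. ∎

**Proof of Theorem 5.** *The hierarchy.* Let $V=\mathbb R^{d-1}$ with the maximum norm. Call $c\in\{0,\dots,d-1\}$ *good* for $x\in V$ if $x$ is within distance $\frac12-\frac1{2d}$ of the grid $\mathbb Z^{d-1}+\frac cd(1,\dots,1)$. A coordinate $x_i$ excludes $c$ only if $x_i-c/d$ lies, modulo 1, in a fixed open interval of length $1/d$. So each of the $d-1$ coordinates excludes at most one $c$, and a good $c$ exists.

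Let $\phi(x)$ be the nearest point of the grid with the smallest good $c$. Two points with the same $c$ and different images are at distance at least $1/d$. Thus $\phi$ takes at most $d$ values on any set of diameter less than $1/d$. Apply Lemma 15 with $\Lambda=d$, $\delta=1/(2d)$, and the power of two $b$ with $16d\le b<32d$.

Pull this hierarchy back to $\mathbb R^d$ along $\pi(x)=(x_1-x_d,\dots,x_{d-1}-x_d)$. By Lemma 14, the resulting rules $G_m$ are path independent. They are filling and nested by definition.

If $u$ is the difference of two alternatives in an instance, then $\min_iu_i\le0\le\max_iu_i$. Hence
$$\|\pi(u)\|_\infty\le\|u\|\le d\,(\max_iu_i-\min_iu_i)\le2d\,\|\pi(u)\|_\infty.$$
Given $\rho>0$, let $t(\rho)$ be the least $t$ with $b^t\ge2d\rho$, so that $b^t<64d^2\rho$. At this level, every subset of $A$ of diameter at most $\rho$ meets at most $d$ cells. Two alternatives of $A$ in the same cell are at distance at most $512d^3\rho$.

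Let $m\geq d(k-1)+1$ and $S=G_m(A)$. We may assume $|A|>m$, since otherwise $S=A$.

*Coverage.* Cover $A$ by $k$ balls of radius $r=\mathrm{OPT}_k(A)>0$, and consider level $t(2r)$. If $S$ contains all leaders, then $I_C(S,A)\le1024d^3r$. Otherwise, $S$ consists of $m>d(k-1)$ leaders. Each ball contains at most $d$ leaders, so $S$ meets all $k$ balls, and $I_C(S,A)\le2r$.

*Uniformity.* Now let $r=U_k(S)>0$. A maximal subset of $S$ with pairwise distances greater than $r$ has at most $k-1$ elements. So $k-1$ balls of radius $r$ cover $S$. At level $t(2r)$, the set $S$ thus meets at most $d(k-1)<m$ cells, and it must contain all leaders. It follows that $k-1$ balls of radius $(1+1024d^3)r$ cover $A$. Among any $k$ alternatives, two share a ball, so $U_k(A)\le2050d^3r$.

*Running time.* A point $x\in V$ with finite binary expansions lies in $b^h\mathbb Z^{d-1}$ for some $h\in\mathbb Z$. Since $\phi$ fixes integer points, in Lemma 15 we can and do choose $x^{(t)}=x$ for $t\le h$. The later terms are obtained by iteration. Once $b^{t-1}\ge\|x\|_\infty$, we have $\|x^{(t-1)}\|_\infty\le3b^{t-1}\le b^t/4$, and so $x^{(t)}=0$. Hence only polynomially many levels matter, and all numbers involved have polynomial length. ∎

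**Proof of Proposition 6.** Let $f_i(x)=x_i-\frac1d\sum_jx_j$. For each $i\in[d]$, select a maximizer of $f_i$, breaking ties lexicographically. This is a union of $d$ path independent rules.

Let $w=\operatorname{diam}F(A)$, $s\in F(A)$, and $a\in A$. Since $|f_i(u)|\le\|u\|$, we have $f_i(a-s)\le w$ for all $i$. These $d$ numbers sum to zero, so each is at least $-(d-1)w$. Hence the coordinates of $a-s$ differ by at most $dw$, and as above $\|a-s\|\le d^2w$. Thus $U_2(A)\le2d^2U_2(F(A))$, and Proposition 2 applies. Also, $w=0$ forces $|A|=1$, so the rule is filling for $d=2$. ∎

**Proof of Corollary 4.** By Lemma 1 and Theorem 3, such a rule requires $k\ge d(k-1)$, that is, $d=k=2$. Proposition 6 gives the converse. ∎

### C.3 Directed Coverage

**Proof of Proposition 7.** It suffices to treat $d=3$, as further objectives can be constant. Let $\varepsilon=1/(\alpha+2)$ and $n\in\mathbb N$. For $i\in[n]$, define
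$$x_i=(-\varepsilon^i,\,-i,\,0),\qquad y_i=(-\varepsilon^{i-1},\,0,\,-\varepsilon^n).$$
Let $T=\{x_1,\dots,x_n\}$. Then $A=T\cup\{y_i\}$ is an instance. For $j<i$ we have $\|x_j-y_i\|_+=\varepsilon^n$, and for $j>i$ we have $\|x_j-x_i\|_+\le\varepsilon^i$. So the slate $\{x_i,y_i\}$ shows that $\mathrm{OPT}^+_k(A)\le\varepsilon^i$.

On the other hand, $\|x_i-a\|_+\ge\varepsilon^{i-1}-\varepsilon^i>\alpha\varepsilon^i$ for every other $a\in A$. Hence $x_i\in F(A)$, and (S) gives $x_i\in F(T)$. This holds for all $i$, so $|F(T)|=n$. ∎

## Appendix D: Algorithmic Analysis

### D.1 Lower Bounds on Memory

Fix any rule $F$ and an instance $X$. Let $w\ge1$ be the largest size of an independent set. Fix a measurable map $\psi:\mathbb R^D\to X$ and a closed set $C_u$ for each $u\in X$. For $0<\varepsilon\le2$, let $x,p$ be jointly Gaussian standard vectors in $\mathbb R^D$ with cross-covariance $(1-\varepsilon)I$. Define
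$$\theta(\varepsilon)=\Pr\big[\psi(p)\notin C_{\psi(x)}\big].$$

**Lemma 16.** *For every integer $h\ge0$, we have $\theta(2^{1-h})\ge\big(\theta(2)/(4w)\big)^{2^h}$.*

*Proof.* It suffices to show $\theta(2\varepsilon)^2\le4w\,\theta(\varepsilon)$ for $\varepsilon\le1$. This says that $\theta(\varepsilon)/(4w)\ge(\theta(2\varepsilon)/(4w))^2$, which can be iterated.

Assume $\theta(2\varepsilon)>0$, and let $n=\lceil2w/\theta(2\varepsilon)\rceil$. Take independent standard Gaussian vectors $z,g_1,\dots,g_n$, and put
$$x_i=\sqrt{1-\varepsilon}\,z-\sqrt\varepsilon\,g_i,\qquad p_i=\sqrt{1-\varepsilon}\,z+\sqrt\varepsilon\,g_i.$$
The pair $(x_i,p_j)$ has correlation $1-2\varepsilon$ if $i=j$, and $1-\varepsilon$ otherwise.

Call $i$ *exposed* if $C_{\psi(x_i)}$ omits $\psi(p_i)$ but contains $\psi(p_j)$ for all $j\ne i$. By the union bound, this has probability at least $\theta(2\varepsilon)-(n-1)\theta(\varepsilon)$. The points $\psi(p_i)$ with $i$ exposed are distinct. They are independent, since each avoids a closed set containing the others. So at most $w$ indices are exposed. Taking expectations gives
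$$\theta(2\varepsilon)\le\frac wn+(n-1)\theta(\varepsilon)\le\frac{\theta(2\varepsilon)}2+\frac{2w\,\theta(\varepsilon)}{\theta(2\varepsilon)},$$
which is the required inequality. ∎

**Proof of Theorem 8.** Let $D=\lfloor d/2\rfloor$. Embed $\mathbb R^D$ isometrically into $H$ by $y\mapsto\frac12(y,-y)$, appending a zero if $d$ is odd. Choose $h$ with $2500\alpha^2<2^h\le5000\alpha^2$, and let $\eta=2^{1-h/2}<1/(25\alpha)$.

Let $\psi$ clip each coordinate to $[-1,1]$ and then round it down to a multiple of $\eta$. Let $X$ be the finite image of $\psi$. For $u\in X$, put
$$B_u=\{y\in X:\|y-u\|\le3\eta D\},\qquad C_u=\operatorname{cl}(B_u).$$

*Close pairs.* For $\varepsilon=2^{1-h}$, we have $x-p=\eta g$ with $g$ standard Gaussian. Thus $\|\psi(x)-\psi(p)\|\le\eta\|g\|+\eta D$. A union bound over the $2^D$ sign vectors gives
$$\theta(2^{1-h})\le\Pr[\|g\|>2D]\le2^De^{-2D}\le e^{-D}.$$

*Opposite pairs.* For $\varepsilon=2$, we have $p=-x$. Let $Y=\frac1D\sum_i\min(|x_i|,1)\in[0,1]$. The density of $|x_i|$ is below $0.8$, so $\mathbb EY\ge\int_0^1(1-0.8t)\,dt=0.6$. Hence $Y\ge1/5$ with probability at least $1/2$.

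In that event, $\|\psi(x)-\psi(-x)\|\ge(2/5-\eta)D$. The distance from $\psi(-x)$ to $B_{\psi(x)}$ is then at least
$$(2/5-4\eta)D>6\alpha\eta D\ge\alpha\operatorname{diam}B_{\psi(x)}.$$
So $\psi(-x)$ is an $\alpha$-outlier of $B_{\psi(x)}\cup\{\psi(-x)\}$. Whenever it is selected, it lies outside $C_{\psi(x)}$ by Lemma 11. Thus $\theta(2)\ge1/2$ for an $\alpha$-outlier consistent rule. For a distribution as in the theorem, averaging gives a rule in its support with $\theta(2)\ge1/4$.

Lemma 16 now yields $e^{-D}\ge(16w)^{-2^h}$. Therefore $w\ge\mu$, and Lemma 12 gives both conclusions. ∎

**Proof of Proposition 10.** Identify $y\in\{0,1\}^D$ with $(y,\mathbf 1-y)$, appending a zero if needed. These points form an instance $X$ whose distances are twice the Hamming distances. Let $\psi$ record the signs of the coordinates. Let $C_u$ be the closure of the Hamming ball of radius $\rho=D/(4\alpha)$ around $u$.

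Choose $h$ with $576\alpha^2\le2^h<1152\alpha^2$. For $\varepsilon=2^{1-h}$, corresponding coordinates of $x$ and $p$ differ in sign independently, with probability
$$\arccos(1-\varepsilon)/\pi\le\sqrt{\varepsilon/2}\le1/(24\alpha).$$
So $\rho$ is at least six times the expected number of differences, and Chernoff's bound gives $\theta(2^{1-h})\le2^{-\rho}$.

The point opposite $u$ has Hamming distance at least $D-\rho>2\alpha\rho$ from the ball around $u$, so it is an $\alpha$-outlier. As before, $\theta(2)\ge1/2$ for the given rule, or for some rule in the support. Lemma 16 gives $2^{-\rho}\ge(8w)^{-2^h}$, and Lemma 12 finishes the proof. ∎

### D.2 The Upper Bound on Capacity

The *rank* of a seminorm is the codimension of its kernel.

**Lemma 17.** *Let $N\le\|\cdot\|$ be a seminorm of rank $n$ on $\mathbb R^d$. There is a path independent rule $F$ of capacity $k\cdot39^n$ such that for every $a\in A$, some $s\in F(A)$ satisfies $N(a-s)\le\mathrm{OPT}_k(A)$.*

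*Proof.* In $V=\mathbb R^d/\ker N$, fix a maximal set with pairwise distances greater than 1. Let $\phi$ map each point to an element of this set within distance 1. The image of a set of diameter at most 18 lies in a ball of radius 19. Comparing volumes shows that it has at most $39^n$ elements.

Apply Lemma 15 with $b=2$ and $\delta=16$, pull the hierarchy back to $\mathbb R^d$, and let $F=G_m$ with $m=k\cdot39^n$. Let $r=\mathrm{OPT}_k(A)$. If $r=0$, then $F(A)=A$. Otherwise, choose $t$ with $4\cdot2^t\le r<8\cdot2^t$. The set $A$ is a union of $k$ sets of $N$-diameter at most $2r<16\cdot2^t$. So it has at most $m$ level-$t$ leaders, and $F$ selects all of them. Level-$t$ cells have $N$-diameter at most $r$. ∎

We use the following theorem of Kashin (1977) and Garnaev and Gluskin (1984). There is an absolute constant $K\ge1$ such that, for all integers $1\le L\le d$, some subspace $E\subseteq\mathbb R^d$ of codimension at most $L$ satisfies
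$$\|y\|_2\le K\sqrt{\ln(ed/L)/L}\;\|y\|\qquad\text{for all }y\in E.\tag{3}$$

**Lemma 18.** *There is an absolute constant $c\in(0,1]$ with the following property. For all integers $1\le L\le d$, there is a random seminorm $N\le\|\cdot\|$ of rank at most $3L$ such that, for every $v\in\mathbb R^d$,*
$$\Pr\big[N(v)\ge c\sqrt{L/d}\,\|v\|\big]\ge1-2e^{-cL}.$$

*Proof.* The CountSketch map $\Pi$ gives each coordinate an independent uniform sign and an independent uniform bucket in $[L]$. It outputs the $L$ signed bucket sums, so $\|\Pi u\|\le\|u\|$.

*Claim.* Let $\|u\|=1$. Suppose that a set $J$ of at most $n$ coordinates satisfies $\sum_{i\in J}|u_i|\ge1/3$ and $|u_i|\le1/L$ for $i\in J$. Then $\|\Pi u\|=\Omega(\sqrt{L/n})$ with probability at least $1-2e^{-\Omega(L)}$.

To prove the claim, let $M_j$ be the sum of $|u_i|$ over the coordinates $i\in J$ in bucket $j$. The variable $Z=LM_j$ has mean $\nu\in[1/3,1]$, and $\mathbb EZ^2\le\nu^2+\nu\le2\nu$. Since $\min(Z,1)\ge Z-Z^2/4$, the sum $W=\sum_j\min(M_j,1/L)$ has mean at least $1/6$. Moving coordinate $i$ to another bucket changes $W$ by at most $|u_i|$, and $\sum_{i\in J}u_i^2\le1/L$. By McDiarmid's inequality, $W\ge1/8$ except with probability $e^{-L/288}$.

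Fix a bucket assignment with $W\ge1/8$. At least $L/16$ buckets have $M_j\ge1/(16L)$. At most $L/32$ buckets contain more than $32n/L$ coordinates of $J$. By Cauchy–Schwarz, at least $L/32$ buckets therefore hold a subvector of Euclidean norm at least $1/(91\sqrt{Ln})$.

By the Paley–Zygmund inequality, the absolute value of a bucket sum is at least half the Euclidean norm of its subvector with probability at least $3/16$. These events are independent. By Chernoff's bound, $\Omega(L)$ of the above buckets succeed, except with probability $e^{-\Omega(L)}$. This proves the claim.

Now take $E$ from (3), and let $\tau=\lceil64K^2\ln(ed/L)\rceil=O(d/L)$. With CountSketch maps $\Pi_1$ on $\mathbb R^d$ and $\Pi_2$ on $\mathbb R^{\tau d}$, define
$$N_1(v)=\|\Pi_1v\|,\qquad N_2(v)=\big\|\Pi_2\big(\tfrac v\tau,\dots,\tfrac v\tau\big)\big\|,\qquad N_3(v)=\min_{y\in E}\|v-y\|.$$
Each is at most $\|\cdot\|$ and has rank at most $L$. Let $N$ be their maximum. For $\|v\|=1$, one of the following classes of coordinates has total absolute value at least $1/3$.

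- *Coordinates with $|v_i|\le1/L$.* The claim applies to $N_1$ with $n=d$.
- *Coordinates with $1/L<|v_i|\le\tau/L$.* There are at most $L$ of them. The claim applies to $N_2$ with $n=\tau L=O(d)$.
- *Coordinates with $|v_i|>\tau/L$.* They form a set $J$ of size at most $L/\tau$. By (3), every $y\in E$ satisfies $\sum_{i\in J}|y_i|\le\|y\|/8$. For the $y$ attaining $N_3(v)$, we get $1/3\le N_3(v)+(1+N_3(v))/8$. Hence $N_3(v)\ge1/6$.

In each case, the lemma holds for a sufficiently small $c$. ∎

**Proof of Theorem 9.** *Lower bound.* By Proposition 2, Theorems 3 and 8 apply. The first gives $m^*\ge d(k-1)\ge\sqrt{dk}\ge2$. The second then gives $(m^*)^5\ge16m^*\ge\exp(d/(15000\alpha^2))$.

*Upper bound.* With $c$ from Lemma 18, choose an integer $L=O(d/\alpha^2+\log k)$ such that
$$\gamma:=c\sqrt{L/d}\ge8/\alpha\qquad\text{and}\qquad2e^{-cL}\le1/(2k).$$
If $L\ge d$, Lemma 17 with $N=\|\cdot\|$ gives a $(k,1)$-representative rule of capacity at most $k\cdot39^L$. So assume $L<d$. Then $\gamma\le1$, and hence $\alpha\ge8$.

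Take a $(\gamma/2)$-net of the unit sphere of $\|\cdot\|$ with at most $(1+4/\gamma)^d$ points. For any $k$ net points, the random seminorm of Lemma 18 is at least $\gamma$ on all of them with probability at least $1/2$. Since $\gamma\ge c/\sqrt d$, independent sampling and a union bound give a list of $O(kd\log d)$ seminorms that contains a suitable one for every $k$-tuple of net points. All of them are at most $\|\cdot\|$. Consequently, for any vectors $v_1,\dots,v_k$, some $N$ in the list satisfies
$$N(v_j)\ge(\gamma/2)\|v_j\|\qquad\text{for all }j\in[k].\tag{4}$$

Let $F$ be the union of the rules from Lemma 17 for the seminorms in the list. It is path independent by Lemma 1, and its capacity is
$$O(kd\log d)\cdot k\cdot39^{3L}=(dk)^{O(1)}\,2^{O(d/\alpha^2)}.$$

Let $o_1,\dots,o_k\in A$ achieve coverage $r=\mathrm{OPT}_k(A)$, and let $a\in A$. Choose $N$ satisfying (4) for the vectors $a-o_j$. There is an $s\in F(A)$ with $N(a-s)\le r$, and there is a $j$ with $\|s-o_j\|\le r$. Then $N(a-o_j)\le2r$, so $\|a-o_j\|\le4r/\gamma\le\alpha r/2$. Therefore $\|a-s\|\le(\alpha/2+1)r\le\alpha r$. ∎
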